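# The discovery boundary of large-scale multivariate regression with heavy-tailed and asymmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how small an effect can be discovered in a regression with $n$ observations and $p$ responses. Call a procedure *honest* if it controls the false discovery rate for all mean-zero errors that obey known bounds on their $r$th moments, $1<r\le2$, and on their dependence across responses. We construct tests of general linear hypotheses that are honest in finite samples for every design distribution. Power is evaluated at i.i.d. errors whose law is within total variation $1/n$ of a density whose shifts by $t$ have squared Hellinger and Kullback–Leibler distances of order $t^\beta$. Suppose that there are $s\to\infty$ effects, with $s\le p^{1-c}$, $p\ge n$ and $\log p=o(n)$. For a fixed dependence bound, a fixed number of covariates and mild design conditions, the smallest discoverable effect has exact order
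$$(\log p/n)^{1/\beta}+(n\sqrt s)^{-(1-1/r)}.$$
For $r=2$ this is also the boundary at the density itself. If $p\ge n^{6/\beta}$, it is attained without knowing the density. In contrast, Benjamini–Hochberg-type procedures based on valid $p$-values cannot go below $(\log p/n)^{1-1/r}$. We also show that, for effects of order at least $n^{-(1-1/r)}$, a vanishing fraction of the sample suffices to certify the false discovery proportion of any growing list of discoveries.

*Key words and phrases:* Detection boundary; False discovery rate; General linear hypotheses; Heavy tails; Honest inference; Sample splitting.

## 1. Introduction

Studies of gene expression or word usage regress thousands of responses on a few common covariates and test a linear hypothesis for each response. The noise is often heavy-tailed and skewed. Estimators that exploit its shape, such as quantile regression or maximum likelihood, can be much more precise than least squares. When the assumed shape is wrong, however, they estimate something other than the conditional mean.

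The established remedy is Huber regression with a diverging threshold, followed by one $p$-value per response and the procedure of Benjamini and Hochberg (1995), abbreviated BH. See Zhou et al. (2018) and Fan et al. (2019). Song, Zhou and Zhou (2023) developed this approach for general linear hypotheses. Under $2+\delta$ moments, weak correlation and a sub-Gaussian design, they proved that the false discovery proportion (FDP) at a fixed threshold is consistently approximated. They left the analysis of power open. They also asked whether more powerful methods, such as the CARS procedure of Cai, Sun and Wang (2019), can be made robust.

For one response the limits are understood. With $r\in(1,2]$ moments, the minimax error at confidence $1-u$ has order $\{\log(1/u)/n\}^{1-1/r}$ (Devroye et al., 2016; Sun, Zhou and Fan, 2020). Moreover, confidence intervals that are valid over a large class cannot adapt to favorable laws (Hammouda, Minsker and Ndaoud, 2026). Taking $u\approx1/p$ suggests that a procedure valid under moment conditions alone needs effects of order $(\log p/n)^{1-1/r}$, whatever the actual error law is.

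We show that this is true for BH-type procedures but false for control of the false discovery rate (FDR) in general. The FDR is a property of a list, and a list can be validated when none of its members can. Our procedure first *screens* the responses with a precise but possibly biased estimator. It then *audits* the resulting list on held-out rows, using moment bounds only. Auditing $s$ discoveries turns out to be as hard as estimating one mean from $n\sqrt s$ observations.

There are three contributions.

1. Given bounds on the $r$th moments and on the dependence across responses, the audit controls the FDR in finite samples, for every screen, design distribution and $p$ (Theorem 1).

2. Our main result, Theorem 2, determines the discovery boundary for sparse effects and i.i.d. errors near a law of singularity order $\beta$, under the conditions summarized in the abstract. The boundary is the rate of an oracle that knows the error law, plus $(n\sqrt s)^{-(1-1/r)}$. For Pareto errors with finite variance and enough effects, it is $\log p/n$. This is the square of the best rate available to BH with valid $p$-values (Proposition 2).

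3. For a fixed dependence bound and effects of order at least $n^{-(1-1/r)}$, an audit on $o(n)$ rows consistently estimates the FDP of any growing list (Theorem 3). A model-based procedure can therefore be made honest, and asymptotically it keeps its discoveries whenever its own FDP is below the target.

Section 2 describes the procedure and related work. Section 3 states the guarantees, Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Model and Methodology

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|\xi\|_{L_r}=(\mathbb E|\xi|^r)^{1/r}$. Total variation, Kullback–Leibler divergence and squared Hellinger distance are denoted by TV, KL and $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. The shift of a law $F$ by $t$ is $F_t$. Positive constants $c,K$ may change from line to line. Throughout,
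$$r\in(1,2],\qquad a=1-1/r.$$

We observe i.i.d. rows $(Z_i,Y_{i1},\dots,Y_{ip})$, $i\le n$, with $Z_i=(1,X_i^{\rm T})^{\rm T}\in\mathbb R^{d+1}$ and
$$Y_{ij}=Z_i^{\rm T}\theta_j+\epsilon_{ij}.\tag{2.1}$$
Given a $q\times(d+1)$ matrix $C$ of rank $q$, put $\gamma_j=C\theta_j$. We test $H_{0j}:\gamma_j=0$. A nonzero null value reduces to this case by subtracting a known linear function of $Z_i$ from $Y_{ij}$. Let $\mathscr H_1=\{j:\gamma_j\ne0\}$, $s=|\mathscr H_1|$ and ${\rm FDP}(S)=|S\setminus\mathscr H_1|/\max(|S|,1)$.

For $v>0$ and $D\ge1$, let $\mathcal P$ consist of all laws of the form (2.1) such that, almost surely and for all $j$ and $u\in\mathbb R^p$,
$$\mathbb E(\epsilon_{1j}\mid Z_1)=0,\qquad \mathbb E(|\epsilon_{1j}|^r\mid Z_1)\le v^r,\tag{2.2}$$
$$\mathbb E\Big(\Big|\sum_ju_j\epsilon_{1j}\Big|^r\,\Big|\,Z_1\Big)\le2D^{r-1}v^r\sum_j|u_j|^r.\tag{2.3}$$
The errors may be skewed and heteroscedastic, and their laws may differ across responses.

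The constant $D$ measures dependence. Given (2.2), conditionally independent responses satisfy (2.3) with $D=1$ (von Bahr and Esseen, 1965), and arbitrary dependence satisfies it with $D=p$. For $r=2$, condition (2.3) only bounds the largest eigenvalue of the conditional covariance matrix.

A procedure with rejection set $\widehat S$ is *honest* at level $\alpha$ if $\sup_{\mathcal P}\mathbb E\,{\rm FDP}(\widehat S)\le\alpha$. Its *power* is $\mathbb E|\widehat S\cap\mathscr H_1|/s$. Power $\alpha$ is trivial, because rejecting everything with probability $\alpha$ is honest.

### 2.1 Test procedure for general linear hypotheses

Fix $\eta\in(0,\alpha)$, an integer $k\ge1$, and numbers $c_1,\dots,c_k$ with $1\le|c_l|\le k$. Put $c_{k+l}=c_l$ and
$$Q(x)=\prod_{l=1}^{k}(1-c_lx)^2.$$
Reserve $2k$ disjoint blocks of rows $I_1,\dots,I_{2k}$. A *screen* is any possibly randomized rule that uses the other rows to produce a list $S\subset\{1,\dots,p\}$ and vectors $w_j\in\mathbb R^q$, $j\in S$.

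Since $Q\ge0$ and $Q(0)=1$,
$${\rm FDP}(S)\le\bar Q:=\frac1{|S|}\sum_{j\in S}Q(w_j^{\rm T}\gamma_j).\tag{2.4}$$
A good screen places $w_j^{\rm T}\gamma_j$ where $Q$ is small for each non-null $j$. Inequality (2.4) holds whether or not it succeeds.

The right side of (2.4) has an unbiased estimator. For $i\in I_l$, let $\omega_i=C(\sum_{t\in I_l}Z_tZ_t^{\rm T})^{-1}Z_i$. Then $\bar\gamma_{jl}=\sum_{i\in I_l}\omega_iY_{ij}$ is the least squares estimate of $\gamma_j$ on block $l$. With $D_S=\min(D,|S|)$, define
$$\bar W=\frac1{|S|}\sum_{j\in S}\prod_{l=1}^{2k}(1-c_lw_j^{\rm T}\bar\gamma_{jl}),\qquad 
\kappa=v\max_{j\in S,\,l\le 2k}\Big(4\sum_{i\in I_l}|w_j^{\rm T}\omega_i|^r\Big)^{1/r},$$
$$\zeta=2k^{2k+1}\eta^{-1/r}\kappa(3+\kappa)^{2k-1}D_S^{\,a}\,|S|^{-\min\{a,1/(2k)\}},\qquad U=\max(\bar W,0)+\zeta.\tag{2.5}$$
Set $U=1$ if $S$ is empty or one of the Gram matrices is singular. The audited procedure is
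$$\widehat S=S\ \text{ if }U\le\alpha-\eta,\qquad\widehat S=\varnothing\ \text{ otherwise}.\tag{2.6}$$

The simplest version is the *quadratic audit*. It takes $k=c_1=1$ and two blocks of $\lfloor n/4\rfloor$ rows from the second half of the sample. Given estimates $\widehat\gamma_j$ and a threshold $\widehat\lambda\ge0$ computed from the first $\lfloor n/2\rfloor$ rows, it uses
$$S=\{j:\|\widehat\gamma_j\|>\widehat\lambda\},\qquad w_j=\widehat\gamma_j/\|\widehat\gamma_j\|^2.\tag{2.7}$$

### 2.2 A screen that learns the error law

When the responses share an error law, an equivariant estimator has the same bias for all of them. We can therefore choose the estimator for its precision alone, and then remove its bias by pooling across responses.

From the first $\lfloor n/2\rfloor$ rows, form $B_0=\lceil12\log p\rceil$ blocks of size $m=\lfloor n/(2B_0)\rfloor$. Discard each block whose first $\lfloor m/2\rfloor$ design rows do not have full column rank. Let $B$ blocks remain.

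Let $\mathcal T$ be a finite library of block estimators of $\theta$. Each must be equivariant: adding $Z_i^{\rm T}\theta$ to every response value adds $\theta$ to the estimate. Write $T_{jb}$ for the value of $T\in\mathcal T$ on response $j$ and block $b$. Split the responses into two halves $J$ and $J'$.

1. For each $T$, let $t(T)$ be the smallest $t$ such that at least 90% of the distances $\|T_{jb}-T_{jb'}\|_\infty$, over $j\in J'$ and $b,b'\le B$, are at most $t$. Let $\widehat T$ minimize $t(T)$.
2. For $j\in J$, let $\widetilde\theta_j$ be the coordinatewise median of $\widehat T_{j1},\dots,\widehat T_{jB}$.
3. Let $\theta_j^{\rm LS}$ be the least squares estimate from the first $\lfloor n/2\rfloor$ rows. For $j\in J$, put
$$\widehat\theta_j=\widetilde\theta_j-\frac1{|J|}\sum_{l\in J}(\widetilde\theta_l-\theta_l^{\rm LS}),\qquad\widehat\gamma_j=C\widehat\theta_j.$$

Repeat these steps with $J$ and $J'$ exchanged. Let $\widehat t$ be the larger of the two minima in step 1, and use (2.7) with
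$$\widehat\lambda=2\|C\|\sqrt{d+1}\;\widehat t+v(n\sqrt p)^{-a}.\tag{2.8}$$
If $B=0$, take $S=\varnothing$.

Our theory uses the following libraries. Given a density $g$ and $\delta>0$, the estimator $T_{g,\delta}$ first computes the least squares estimate $\check\theta$ on the first $\lfloor m/2\rfloor$ rows of a block. It then maximizes $\prod_i g(Y_i-Z_i^{\rm T}\theta)$, with the product over the remaining rows, on the grid $\check\theta+(\delta\mathbb Z\cap[-1,1])^{d+1}$. Ties are broken by a fixed ordering of the grid offsets. For a finite set $\mathcal G$ of densities, put
$$\mathcal T(\mathcal G)=\{T_{g,2^{-l}}:g\in\mathcal G,\ 1\le l\le n\}.$$
The *universal* choice $\mathcal G_p$ is defined with $L=\lceil p^{1/3}\rceil$. It consists of all histograms on $[-L,L]$ with bin width $1/L$ whose bin probabilities are multiples of $L^{-3}$.

### 2.3 Related works

The closest results concern counting effects. For test statistics with a known parametric law, Brennan, Vinayak and Jamieson (2020) give conservative estimates of the number of non-nulls at signal levels too low for identification; see also Jin (2008). Their Gaussian upper and lower bounds show the fourth-root behavior that appears in our boundary when $r=2$. Loper and Regier (2022) bound the sign errors of a list using a replicate whose signs are correct with probability at least one half. That bound becomes uninformative when the replicate's signs are close to coin flips. Our audit needs no parametric law and remains informative at such low signal levels.

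Several ingredients are borrowed. Screening followed by individual tests on new data appears in Wasserman and Roeder (2009). Estimating squared loss on held-out data underlies the honest confidence sets of Robins and van der Vaart (2006); see also Li (1989). Chebyshev polynomials were used to count nonzero parameters by Wu and Yang (2019). The screen combines Hellinger arguments for likelihoods (Le Cam, 1973; Ibragimov and Has'minskii, 1981) with median aggregation (Nemirovsky and Yudin, 1983). The lower bounds use the mixture method (Ingster and Suslina, 2003) and rare outliers (Bahadur and Savage, 1956; Devroye et al., 2016).

It is known that FDR control needs only validity on average (Ignatiadis, Wang and Ramdas, 2024; Barber and Samworth, 2025). Moment conditions can also be avoided by changing the target from the mean to a pseudomedian (Fan, Lou and Yu, 2022). We keep the mean as the target. To our knowledge, the boundary in Theorem 2 and its polynomial separation from $p$-value procedures are new.

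## 3. Statistical Guarantees

### 3.1 Finite-sample validity

**Theorem 1.** *For all $n$, $p$ and $d$, every screen and every law in $\mathcal P$, we have $\mathbb P\{{\rm FDP}(S)>U\}\le\eta$. Consequently, $\mathbb P\{{\rm FDP}(\widehat S)>\alpha-\eta\}\le\eta$, and procedure (2.6) is honest at level $\alpha$.*

From now on $n\to\infty$, while $d,C,r,v,\alpha,\eta$ are fixed. The constant $D$ is also fixed, except in Proposition 1.

**Condition 1.** (i) The law of $Z_1$ does not depend on $n$, and $\Sigma_Z=\mathbb E(Z_1Z_1^{\rm T})$ is finite and positive definite. (ii) There are $\theta^*$ and $z_0<\infty$ with $\|C\theta^*\|=1$ and $0\le Z_1^{\rm T}\theta^*\le z_0$ almost surely.

Part (i) allows heavy-tailed designs. Part (ii) is used only for lower bounds. It holds whenever the hypothesis involves the intercept or a bounded covariate, such as a group indicator.

The next result shows when the quadratic audit accepts the output of an accurate screen.

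**Proposition 1.** *Assume Condition 1(i). Consider laws in $\mathcal P$ with $s\ge1$ and $\min_{j\in\mathscr H_1}\|\gamma_j\|\ge\rho$. Suppose that $\mathbb P(\max_j\|\widehat\gamma_j-\gamma_j\|\le\widehat\lambda)\to1$, that $\widehat\lambda=o_{\mathbb P}(\rho)$, and that*
$$\rho\,\big\{n\sqrt{s/\min(D,s)}\big\}^{a}\to\infty.$$
*Then the quadratic audit satisfies $\mathbb P(\widehat S=\mathscr H_1)\to1$.*

### 3.2 The discovery boundary

**Condition 2.** The fixed law $F$ has a density $f$, mean zero, and $\int|x|^rdF<v^r$. For some $\beta\in(0,2]$ and all sufficiently small $t>0$,
$$ct^\beta\le h^2(F_t,F),\qquad {\rm KL}(F_t\|F)\le Kt^\beta.$$

Regular smooth densities have $\beta=2$. The Pareto and exponential densities, which jump at their left endpoints, have $\beta=1$.

Let $\mathcal N_n(F)$ be the set of mean-zero laws $G$ with $\int|x|^rdG\le v^r$ and ${\rm TV}(G,F)\le1/n$. Let $\mathcal A(G,s,\rho)\subset\mathcal P$ consist of the models with the given design law in which:

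- the $\epsilon_{ij}$ are i.i.d. from $G$ and independent of the design;
- exactly $s$ of the $\gamma_j$ are nonzero, each with $\|\gamma_j\|\ge\rho$.

Define
$$\rho^*=\Big(\frac{\log p}{n}\Big)^{1/\beta}+\Big(\frac1{n\sqrt s}\Big)^{1-1/r}.\tag{3.1}$$

**Theorem 2.** *Assume Conditions 1(i) and 2, with $p\ge n$, $\log p=o(n)$ and $s\ge1$.*

*(i) Suppose $\rho/\rho^*\to\infty$. Apply the quadratic audit to the screen of Section 2.2. Use either the library $\mathcal T(\{f\})$ or, if $p\ge n^{6/\beta}$, the universal library $\mathcal T(\mathcal G_p)$. The procedure is honest, and*
$$\inf_{G\in\mathcal N_n(F)}\ \inf_{\mathbb P\in\mathcal A(G,s,\rho)}\mathbb P(\widehat S=\mathscr H_1)\to1.$$

*(ii) Suppose $\rho/\rho^*\to0$. Assume also Condition 1(ii), $s\to\infty$, and $s\le p^{1-c}$ for some $c>0$. Every sequence of procedures with $\sup_{\mathcal P}\mathbb E\,{\rm FDP}(\widehat S)\le\alpha+o(1)$ satisfies*
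$$\inf_{G\in\mathcal N_n(F)}\ \inf_{\mathbb P\in\mathcal A(G,s,\rho)}\frac{\mathbb E|\widehat S\cap\mathscr H_1|}{s}\le\alpha+o(1).$$
*If $r=2$, the same bound holds with $G=F$.*

With the universal library, the procedure does not use $F$, $\beta$, $s$ or $\rho$.

The first term in (3.1) is unavoidable even if the errors are known to be i.i.d. from $F$, since its proof uses only such models. The second term is the price of honesty. This price has no effect on the rate once $(n\sqrt s)^{a}\ge(n/\log p)^{1/\beta}$.

Procedures that require each discovery to be significant on its own behave differently. Call $P_1,\dots,P_p$ *valid* if $\mathbb P(P_j\le u)\le u$ for all $u>0$ under every law in $\mathcal P$ with $\gamma_j=0$. Each $P_j$ may use the data on all responses.

**Proposition 2.** *Assume Condition 1, and let $F$ be any fixed mean-zero law with $\int|x|^rdF<v^r$. Consider the model in $\mathcal A(F,s,\rho)$ with $\theta_j=\rho\theta^*$ for $j\le s$ and $\theta_j=0$ otherwise. Let $P_1,\dots,P_p$ be valid. A procedure has power at most $\alpha+o(1)$ in this model in each of the following cases.*

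*(a) Every rejected hypothesis has $P_j\le\alpha$, and $\rho=o(n^{-a})$.*

*(b) The procedure is honest, and every rejected hypothesis has $P_j\le K|\widehat S|/p$ for a fixed $K$. In addition, $p\to\infty$, $\log p=o(n)$, $s\le p^{1-c}$ and $\rho=o\{(\log p/n)^a\}$.*

Case (b) covers BH. The boundary $\rho^*$ is of smaller order than $(\log p/n)^a$ whenever $\beta<2$ or $r<2$.

### 3.3 Certifying an arbitrary procedure

When $\beta=r=2$ the two rates agree, and what remains is efficiency. The natural setting then has many effects of order $n^{-1/2}$. The quadratic audit is too crude for this setting, because these effects cannot be estimated with small relative error. An audit of slowly growing degree is exact in the limit.

Fix a deterministic sequence $s_n\to\infty$. Let $k\to\infty$ through even integers with $k^3=O\{\log\min(n,s_n)\}$. Take for $c_1,\dots,c_k$ the numbers
$$\pm1/\sin\{\pi l/(k+1)\},\qquad l=1,\dots,k/2.$$
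Reserve $26k$ blocks of $\lfloor nk^{-5/4}\rfloor$ rows, which is $o(n)$ rows in all. Use $2k$ of these blocks for the audit. Let $\check\gamma_j$ be the coordinatewise median of the least squares estimates of $\gamma_j$ on the other $24k$ blocks. Draw independent uniform unit vectors $u_j\in\mathbb R^q$, and put
$$w_j=\frac{u_j}{\tau+2\|\check\gamma_j\|},\qquad\tau=k^{7/8}n^{-a}.$$

**Theorem 3.** *Assume Condition 1(i). Consider any sequence of laws in $\mathcal P$ such that $\|\gamma_j\|\ge cn^{-a}$ for all $j\in\mathscr H_1$, with $c>0$ fixed. Let $S$ be any list computed from the unreserved rows, with $\mathbb P(|S|\ge s_n)\to1$. Then*
$$U-{\rm FDP}(S)\to0\quad\text{in probability}.$$
*In particular, if ${\rm FDP}(S)\le\alpha'+o_{\mathbb P}(1)$ for some $\alpha'<\alpha-\eta$, then $\mathbb P(\widehat S=S)\to1$.*

The list may come from CARS, from a factor-adjusted method or from a parametric likelihood. Its audited version is honest by Theorem 1. Under the conditions of Theorem 3, it loses no discoveries asymptotically whenever the original method has FDP at most $\alpha'$. Both $\eta$ and $\alpha-\alpha'$ may be arbitrarily small constants.

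## 4. Examples

We evaluate the boundary for the three error laws, after centering, that were simulated by Song, Zhou and Zhou (2023). The comparison is analytic and is made under the conditions of Theorem 2.

| Error law | $r$ | $\beta$ | Boundary $\rho^*$ | Limit in Proposition 2(b) |
|---|---|---|---|---|
| Pareto, shape 4 | $2$ | $1$ | $\log p/n+n^{-1/2}s^{-1/4}$ | $(\log p/n)^{1/2}$ |
| Log-normal | $2$ | $2$ | $(\log p/n)^{1/2}$ | $(\log p/n)^{1/2}$ |
| Mixture of log-normal and $t_2$ | $<2$ | $2$ | $(\log p/n)^{1/2}+(n\sqrt s)^{-a}$ | $(\log p/n)^{a}$ |

To check Condition 2, write $\ell=-\log f$ for the uncentered density. Then ${\rm KL}(F_t\|F)=\mathbb E\{\ell(X+t)-\ell(X)\}$ with $X\sim f$.

- For the Pareto law this equals $5\,\mathbb E\log(1+t/X)\le5t$. Also $h^2(F_t,F)\ge\mathbb P(X\le1+t)/2\ge ct$.
- For the log-normal law, $\mathbb E\ell'(X)=0$ and $\sup_{y\ge x}\ell''(y)\le|\log x|/x^2$, which is integrable under $f$. Thus ${\rm KL}\le Kt^2$.
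- The same bound holds for $t_2$, whose $\ell''$ is bounded. It holds for the mixture by joint convexity of KL.
- Every density satisfies $h^2(F_t,F)\ge ct^2$ for small $t$. Indeed, $h(F_{lt},F)\le l\,h(F_t,F)$ for integers $l\ge1$, and we may choose $lt\in[1,2]$.

For Pareto errors, the boundary has order $\log p/n$ once $s\ge(n/\log p)^2$. For the mixture, which has infinite variance, the Gaussian rate is recovered once $s\ge n^{(2-r)/(r-1)}$. With $r=1.9$ this requires only $s\ge n^{1/9}$.

For log-normal errors the gain is in efficiency. The variance is $\sigma^2=e(e-1)$, and the Fisher information for location is $I=\mathbb E\{(1+\log X)^2/X^2\}=2e^2$. At effects of order $n^{-1/2}$, the limiting noncentrality of an efficient Wald statistic is therefore $I\sigma^2\approx69$ times that of the least squares or adaptive Huber statistic. Withholding $o(n)$ rows does not change this limit. By Theorem 3, a list built from the efficient statistics can be reported honestly, without assuming that the errors are log-normal.

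## 5. Discussions

The procedure needs the bounds $r$, $v$ and $D$. Some restriction on the tails is unavoidable (Bahadur and Savage, 1956), and overstating $v$ or $D$ by a fixed factor changes none of the rates. A failed audit returns no discoveries. To guard against this, one can audit several screens, divide $\eta$ among them in (2.5), and report the largest list with $U\le\alpha-\eta$.

The scope of Theorem 2 is limited in three ways. First, power is evaluated under a common error law, although validity does not require one. Second, for $r<2$ the lower bound concerns the neighborhood $\mathcal N_n(F)$, and the boundary at $F$ itself may be smaller. Third, the lower bounds in Theorem 2 and Proposition 2 use error laws that depend on $Z_1^{\rm T}\theta^*$. This quantity can be taken constant when the hypothesis involves the intercept. If only slopes are tested and the errors are known to be independent of the design, neither the second term of (3.1) nor Proposition 2 is claimed to be a barrier.

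The audit requires only least squares fits. The universal library, however, is computationally infeasible, and the tuning in Theorem 3 is purely asymptotic. Smaller libraries and better constants are needed for practical use.

## Supplementary Materials

### S1. Preliminaries

For independent mean-zero variables $\xi_i$, the inequality of von Bahr and Esseen (1965) states that
$$\mathbb E\Big|\sum_i\xi_i\Big|^r\le2\sum_i\mathbb E|\xi_i|^r.\tag{S.1}$$
We also use the standard relations $h^2\le{\rm TV}\le\sqrt2\,h$ and $h^2\le{\rm KL}$, and the subadditivity of $h^2$ and TV over products.

Under Condition 1(i), choose $M$ such that $\Sigma_M=\mathbb E\{Z_1Z_1^{\rm T}\mathbb I(\|Z_1\|\le M)\}$ is positive definite. Call a block of $m$ rows *regular* if its Gram matrix $\Gamma=\sum_iZ_iZ_i^{\rm T}$ satisfies $\lambda_{\min}(\Gamma)\ge m\lambda_{\min}(\Sigma_M)/2$. Hoeffding's inequality, applied entrywise to the truncated rows, shows that a block is regular with probability at least $1-Ke^{-m/K}$. On a regular block, Hölder's inequality gives
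$$\sum_i\|\Gamma^{-1}Z_i\|^r\le m^{1-r/2}({\rm tr}\,\Gamma^{-1})^{r/2}\le Km^{-ar}.\tag{S.2}$$
By (S.1), the least squares error on a regular block has conditional $L_r$ norm at most $Km^{-a}$.

### S2. Proof of Theorem 1

Condition on the whole design and on the output of the screen. We may assume that $S\neq\varnothing$ and that the Gram matrices are invertible. Put
$$x_j=w_j^{\rm T}\gamma_j,\qquad e_{jl}=\sum_{i\in I_l}w_j^{\rm T}\omega_i\,\epsilon_{ij},$$
so that $w_j^{\rm T}\bar\gamma_{jl}=x_j+e_{jl}$.

For vectors supported on $S$, inequality (2.3) holds with $D_S$ in place of $D$. When $|S|<D$, this follows from (2.2) and the inequalities of Minkowski and Hölder. Applying (S.1) across rows, we obtain for all fixed $(u_j)_{j\in S}$
$$\|e_{jl}\|_{L_r}\le\kappa,\qquad\mathbb E\Big|\sum_{j\in S}u_je_{jl}\Big|^r\le D_S^{r-1}\kappa^r\sum_{j\in S}|u_j|^r.\tag{S.3}$$

Telescoping gives
$$\prod_{l=1}^{2k}\{1-c_l(x_j+e_{jl})\}-Q(x_j)=-\sum_{l=1}^{2k}c_le_{jl}R_{jl},$$
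where
$$R_{jl}=\prod_{t<l}\{1-c_t(x_j+e_{jt})\}\prod_{t>l}(1-c_tx_j).$$
Put $y_j=1+\kappa+|x_j|$. The factors of $R_{jl}$ are independent, so $\|R_{jl}\|_{L_r}\le(ky_j)^{2k-1}$. The vector $(R_{jl})_{j\in S}$ is independent of block $l$. We can therefore apply (S.3) conditionally on it and sum over $l$:
$$|S|\,\|\bar W-\bar Q\|_{L_r}\le2k^{2k+1}D_S^a\,\kappa\Big(\sum_{j\in S}y_j^{r(2k-1)}\Big)^{1/r}.\tag{S.4}$$

Since $|c_l|\ge1$, we have $|x|\le1+Q(x)^{1/(2k)}$ for every $x$. Minkowski's inequality then gives
$$\|y\|_{\ell_{2k}}\le|S|^{1/(2k)}\{2+\kappa+\bar Q^{1/(2k)}\}.$$
For $N=r(2k-1)$, we also have $\|y\|_{\ell_N}\le|S|^{\max\{1/N-1/(2k),\,0\}}\|y\|_{\ell_{2k}}$. Hence the last factor in (S.4), which equals $\|y\|_{\ell_N}^{2k-1}$, is at most
$$|S|^{\max\{1/r,\,1-1/(2k)\}}(3+\kappa)^{2k-1}\max(1,\bar Q).$$
By the definition of $\zeta$,
$$\|\bar W-\bar Q\|_{L_r}\le\eta^{1/r}\zeta\max(1,\bar Q).\tag{S.5}$$

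By Markov's inequality, $\bar W\ge\bar Q-\zeta\max(1,\bar Q)$ with probability at least $1-\eta$. On this event there are three cases.

- If $\zeta\ge1$, then $U\ge1$.
- If $\zeta<1$ and $\bar Q\le1$, then $U\ge\bar Q$.
- If $\zeta<1$ and $\bar Q>1$, then $U\ge(1-\zeta)\bar Q+\zeta\ge1$.

By (2.4), $U\ge{\rm FDP}(S)$ in each case, and hence ${\rm FDP}(\widehat S)\le\alpha-\eta$. Taking expectations gives $\mathbb E\,{\rm FDP}(\widehat S)\le(\alpha-\eta)+\eta$. ∎

### S3. Proof of Proposition 1

With probability tending to one, both audit blocks are regular and $\max_j\|\widehat\gamma_j-\gamma_j\|\le\widehat\lambda<\rho/2$. On this event $S=\mathscr H_1$. For $j\in S$,
$$\|w_j\|\le2/\rho,\qquad|1-w_j^{\rm T}\gamma_j|=|w_j^{\rm T}(\widehat\gamma_j-\gamma_j)|\le2\widehat\lambda/\rho.$$
Thus $\bar Q=o_{\mathbb P}(1)$. By (S.2), $\kappa\le Kn^{-a}/\rho=o\{(s/D_S)^{a/2}\}$. Since $a\le1/2$ and $D_S\le s$,
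$$\zeta\le K(\kappa+\kappa^2)(D_S/s)^a\to0.$$
Now (S.5) gives $\bar W=o_{\mathbb P}(1)$. Therefore $U=o_{\mathbb P}(1)$, and $S$ is reported with probability tending to one. ∎

### S4. Proof of Theorem 2(i)

Honesty follows from Theorem 1. For the power statement, it suffices to consider an arbitrary sequence of laws $G\in\mathcal N_n(F)$ and of models in $\mathcal A(G,s,\rho)$. Note that $m\asymp n/\log p\to\infty$ and $m/n\to0$.

**Step 1: Hellinger distances.** The function $t\mapsto h^2(F_t,F)$ is even, continuous, bounded, and positive away from zero. Condition 2 therefore gives $h^2(F_t,F)\le K|t|^\beta$ for all $t$, with a lower bound of the same order on each bounded interval.

Let $P^g_\theta$ be the law of $(Z_1,Z_1^{\rm T}\theta+e)$, where $e$ has density $g$ and is independent of $Z_1$. Then $h^2(P^f_\theta,P^f_{\theta+u})=\mathbb E\,h^2(F_{Z_1^{\rm T}u},F)$. We have $\mathbb E|Z_1^{\rm T}u|^\beta\le K\|u\|^\beta$ and, for $u\ne0$,
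$$\mathbb E\{|Z_1^{\rm T}u|^\beta\,\mathbb I(\|Z_1\|\le M)\}\ge(M\|u\|)^{\beta-2}u^{\rm T}\Sigma_Mu\ge c\|u\|^\beta.$$
It follows that
$$c\|u\|_\infty^\beta\le h^2(P^f_\theta,P^f_{\theta+u})\le K\|u\|_\infty^\beta\qquad\text{for }\|u\|_\infty\le2.\tag{S.6}$$

**Step 2: the library.** We claim that $\log|\mathcal T|=o(p)$, and that some density $g$ in the library satisfies $m\|g-f\|_1\to0$. Both claims are clear for $\mathcal T(\{f\})$, since $p\ge n$.

For the universal library, $\log|\mathcal G_p|\le2L^2\log(L^3+1)=o(p)$. Averaging $f$ over bins of width $1/L$ changes it in $L_1$ by at most
$$2\sup_{|t|\le1/L}\|f-f(\cdot+t)\|_1\le KL^{-\beta/2}.$$
The mass outside $[-L,L]$ is at most $v^rL^{-r}$. Rounding the bin probabilities down removes mass at most $2/L$. Put all the removed mass in one bin. This gives $g\in\mathcal G_p$ with $\|g-f\|_1\le KL^{-\beta/2}\le K/n$, where we used $p\ge n^{6/\beta}$.

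**Step 3: one accurate estimator.** Let $T^*=T_{g,\delta}$, where $\delta$ is a power of two in $[c_0m^{-1/\beta}/2,\;c_0m^{-1/\beta}]$ and $c_0$ is a small constant. For large $n$, $T^*$ belongs to the library. We claim that, for some $K_0$ and all large $n$,
$$\mathbb P\big(\text{block }b\text{ is discarded, or }\|T^*_{jb}-\theta_j\|_\infty>K_0m^{-1/\beta}\big)\le0.01.\tag{S.7}$$

By equivariance, take $\theta_j=0$. With probability tending to one, the first half of the block is regular and $\|\check\theta\|_\infty\le1/2$. Condition on such a first half. The grid then contains a point $\theta^\circ$ with $\|\theta^\circ\|_\infty\le\delta$.

Let $m'=\lceil m/2\rceil$. By (S.6), the total variation distance between the law of the second half and $(P^g_{\theta^\circ})^{\otimes m'}$ is at most
$$m/n+(2Km\delta^\beta)^{1/2}+m\|g-f\|_1.$$
This is below $0.004$ when $c_0$ is small and $n$ is large.

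Under $(P^g_{\theta^\circ})^{\otimes m'}$, apply Markov's inequality to the square root of the likelihood ratio. A grid point $\theta$ is selected with probability at most $\exp\{-m'h^2(P^g_\theta,P^g_{\theta^\circ})\}$. The triangle inequality gives
$$h^2(P^g_\theta,P^g_{\theta^\circ})\ge\tfrac12h^2(P^f_\theta,P^f_{\theta^\circ})-4h^2(f,g),$$
and $mh^2(f,g)\to0$. For $\theta=\theta^\circ+\delta z$ with $z\in\mathbb Z^{d+1}$, the selection probability is therefore at most $2\exp(-c\|z\|_\infty^\beta)$. These bounds are summable over $z$. Their sum over $\|z\|_\infty>K_1$ is below $0.004$ for large $K_1$, which proves (S.7).

**Step 4: the size of $\widehat t$.** Call $(j,b)$ *bad* if the event in (S.7) occurs. For fixed $j$, these events are independent over $b\le B_0$. The fraction of bad pairs in $J'\times\{1,\dots,B_0\}$ thus has mean at most $0.01$. By Jensen's inequality over $j$, its variance is at most $1/B_0$. With probability tending to one, this fraction is at most $0.02$.

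On that event, $B\ge0.98B_0\ge11\log p$. Among the retained triples $(j,b,b')$, the fraction that involve a bad pair is at most $0.04/0.98<0.1$. Hence $t(T^*)\le2K_0m^{-1/\beta}$. The same holds for the other half of the responses. By (2.8) and $s\le p$,
$$\widehat\lambda=O_{\mathbb P}\{(\log p/n)^{1/\beta}+(n\sqrt p)^{-a}\}=o_{\mathbb P}(\rho).\tag{S.8}$$

**Step 5: accuracy of the selected estimator.** Condition on a design for which $B\ge11\log p$ and the first $\lfloor n/2\rfloor$ rows form a regular block. Fix $T\in\mathcal T$. The errors $T_{jb}-\theta_j$ are independent over $(j,b)$. By equivariance, their laws $\mu_b$ do not depend on $j$.

Put $\bar\mu=B^{-1}\sum_b\mu_b$. Let $t^*(T)$ be the smallest $t$ such that
$$(\bar\mu\otimes\bar\mu)\{(x,y):\|x-y\|_\infty\le t\}\ge0.8.$$
For each $j\in J'$, consider the fraction of pairs $(b,b')$ with $\|T_{jb}-T_{jb'}\|_\infty<t^*(T)$. Its mean is at most $0.8+1/B\le0.85$, where $1/B$ accounts for the pairs with $b=b'$. Hoeffding's inequality over $j\in J'$ and a union bound give
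$$\mathbb P\{t(T)<t^*(T)\text{ for some }T\in\mathcal T\}\le|\mathcal T|e^{-|J'|/200}\to0.$$

Now condition also on the responses in $J'$, outside this exceptional event. This fixes $\widehat T$ and leaves the law of the responses in $J$ unchanged. By Fubini's theorem, there is a point $\vartheta$ such that the cube with center $\vartheta$ and radius $t(\widehat T)$ has mass at least $0.8$ under the measure $\bar\mu$ of $\widehat T$.

For $j\in J$, Hoeffding's inequality shows that more than half of the errors $\widehat T_{jb}-\theta_j$ lie in this cube, except with probability $e^{-0.18B}\le p^{-1.98}$. Thus, with probability tending to one,
$$\max_{j\in J}\|\widetilde\theta_j-\theta_j-\vartheta\|_\infty\le\widehat t.$$
The common offset $\vartheta$ cancels in the definition of $\widehat\theta_j$. Therefore
$$\max_{j\in J}\|\widehat\theta_j-\theta_j\|_\infty\le2\widehat t+\Big\|\frac1{|J|}\sum_{l\in J}(\theta_l^{\rm LS}-\theta_l)\Big\|_\infty.$$
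By (S.1) and (S.2), the last term is $O_{\mathbb P}\{(np)^{-a}\}=o_{\mathbb P}\{(n\sqrt p)^{-a}\}$. The same argument applies to $J'$, so
$$\mathbb P\big(\max_j\|\widehat\gamma_j-\gamma_j\|\le\widehat\lambda\big)\to1.$$
Together with (S.8) and $\rho(n\sqrt s)^a\to\infty$, this verifies the assumptions of Proposition 1. ∎

### S5. Proof of Theorem 2(ii)

By passing to subsequences, we may assume that one fixed term of (3.1) is the larger. In both cases $\rho\to0$. Write $z_i=Z_i^{\rm T}\theta^*\in[0,z_0]$. Any randomization used by the procedure is treated as part of the data.

**Case 1: $\rho=o\{(\log p/n)^{1/\beta}\}$.** Take $G=F$. Form $s$ disjoint groups of $H=\lfloor p/s\rfloor$ responses, so that $\log H\ge c\log p$. Choose one response uniformly from each group, independently. Give the chosen responses the coefficient $\rho\theta^*$, and give all others the coefficient zero.

Let $P$ be the joint law of the chosen set $\mathscr H_1$ and the data. Let $P_0$ be the law under which this set has the same distribution, but the data are generated independently of it with all coefficients zero. By Condition 2,
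$${\rm KL}(P\|P_0)=sn\,\mathbb E\,{\rm KL}(F_{\rho z_1}\|F)\le Ksn\rho^\beta=o(s\log H).$$

Fix $\Lambda>1$ and put $V=|\widehat S\cap\mathscr H_1|\,\mathbb I(|\widehat S|\le\Lambda s)$. Let $n_l$ be the number of rejections in group $l$. Given data with $|\widehat S|\le\Lambda s$, the conditional mean of $H^V$ under $P_0$ is
$$\prod_{l\le s}\{1+(H-1)n_l/H\}\le e^{\Lambda s}.$$
For other data, $H^V=1$. The entropy inequality $\mathbb E_P\psi\le{\rm KL}(P\|P_0)+\log\mathbb E_{P_0}e^\psi$, with $\psi=V\log H$, gives $\mathbb E_PV=o(s)$.

If $|\widehat S|>\Lambda s$, then ${\rm FDP}(\widehat S)\ge1-1/\Lambda$. FDR control therefore implies
$$P(|\widehat S|>\Lambda s)\le\frac{\alpha+o(1)}{1-1/\Lambda}.\tag{S.9}$$
The power averaged over $\mathscr H_1$ is at most $\alpha/(1-1/\Lambda)+o(1)$. The infimum is no larger than this average. Let $\Lambda\to\infty$.

**Case 2: $\rho=o(N^{-a})$, where $N=n\sqrt s$.** We first construct $G\in\mathcal N_n(F)$, a bounded function $\phi$ and a fixed $v_0<v$ such that
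$$\int\phi\,dG=0,\qquad\int x\phi(x)\,dG=1,\qquad\int|x|^rdG\le v_0^r,$$
$$\rho\sup|\phi|\to0,\qquad N\rho^2\!\int\phi^2dG\to0.\tag{S.10}$$

If $r=2$, take $G=F$ and $\phi(x)=({\rm sgn}\,x-\int{\rm sgn}\,dF)/\int|y|\,dF(y)$. Then (S.10) holds because $N\rho^2\to0$.

If $r<2$, put $x_0=c_*N^{1/r}$, where $c_*>0$ satisfies $\int|x|^rdF+c_*^r<v^r$. Take
$$G=(1-N^{-1})F+(2N)^{-1}(\delta_{x_0}+\delta_{-x_0}).$$
Set $\phi(\pm x_0)=\pm N/x_0$, and $\phi=0$ elsewhere. The two quantities in (S.10) equal $\rho N^a/c_*$ and its square, so both tend to zero.

Let $P^*\in\mathcal A(G,s,\rho)$ have $\theta_j=\rho\theta^*$ for $j\le s$ and $\theta_j=0$ otherwise. We construct models that are indistinguishable from $P^*$, but in which most of these $s$ hypotheses are null.

Fix $\varepsilon\in(0,1/4)$. Let $\xi_1,\dots,\xi_s$ be independent, equal to $-1$ with probability $1-\varepsilon$ and to $(1-\varepsilon)/\varepsilon$ otherwise. They have mean zero. Under $P_\xi$, all responses are independent given the design. For $j\le s$, the variable $Y_{ij}-\rho z_i$ has conditional density
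$$1+\rho\,\xi_jz_i\,\phi$$
with respect to $G$. The other responses are as under $P^*$.

By (S.10), these are probability densities for large $n$, and they tend to one uniformly. Moreover,
$$\mathbb E(Y_{ij}\mid Z_i)=\rho(1+\xi_j)z_i\qquad(j\le s).$$
Thus (2.1) holds with $\theta_j=\rho(1+\xi_j)\theta^*$. The errors have conditional $L_r$ norm at most $\{1+o(1)\}v_0+o(1)\le v$, and (2.3) follows from (S.1). Hence $P_\xi\in\mathcal P$, and $H_{0j}$ is true whenever $\xi_j=-1$.

Let $\bar P=\mathbb E_\xi P_\xi$, and let $\xi_1'$ be an independent copy of $\xi_1$. Put
$$\Delta=\rho^2\sum_iz_i^2\int\phi^2dG.$$
By (S.10), $\Delta=o(s^{-1/2})$ uniformly over designs. Given the design, the second moment of $d\bar P/dP^*$ under $P^*$ is
$$\Big\{\mathbb E\prod_{i=1}^n\Big(1+\xi_1\xi_1'\rho^2z_i^2\!\int\phi^2dG\Big)\Big\}^s\le\big(\mathbb E\,e^{\Delta\xi_1\xi_1'}\big)^s\le e^{K_\varepsilon s\Delta^2}\to1.$$
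The first inequality holds because all factors are nonnegative. The second is Hoeffding's lemma for the bounded mean-zero variable $\xi_1\xi_1'$. It follows that ${\rm TV}(\bar P,P^*)\to0$.

Since $s\to\infty$, under the mixture at most $2\varepsilon s$ hypotheses are non-null, with probability tending to one. On this event, $|\widehat S|\ge\sqrt\varepsilon\,s$ implies ${\rm FDP}(\widehat S)\ge1-2\sqrt\varepsilon$. FDR control under each $P_\xi$ now yields
$$P^*(|\widehat S|\ge\sqrt\varepsilon\,s)\le\frac{\alpha}{1-2\sqrt\varepsilon}+o(1).$$
The power at $P^*$ is at most $\sqrt\varepsilon+\alpha/(1-2\sqrt\varepsilon)+o(1)$. Since $P^*$ does not depend on $\varepsilon$, we may let $\varepsilon\to0$. ∎

### S6. Proof of Proposition 2

Let $P^*$ be the stated model and fix $j\le s$. Put $\varepsilon=K_1\rho^{1/a}$, which tends to zero. Independently for each $i$, replace $Y_{ij}$ by $-(1-\varepsilon)\rho z_i/\varepsilon$ with probability $\varepsilon$.

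The new response has conditional mean zero. Its conditional $r$th absolute moment is at most
$$\Big\{\Big(\int|x|^rdF\Big)^{1/r}+\rho z_0\Big\}^r+z_0^rK_1^{1-r}.$$
This is at most $v^r$ when $K_1$ is a large constant and $n$ is large. The new law thus belongs to $\mathcal P$ and satisfies $H_{0j}$. As a measure on the whole sample, it is at least $(1-\varepsilon)^nP^*$. Validity gives
$$P^*(P_j\le u)\le(1-\varepsilon)^{-n}u\le e^{2n\varepsilon}u.$$

In case (a), $n\varepsilon\to0$, and the claim follows on taking $u=\alpha$.

In case (b), $e^{2n\varepsilon}=p^{o(1)}$. For fixed $\Lambda>1$, the power is at most
$$p^{o(1)}K\Lambda s/p+P^*(|\widehat S|>\Lambda s).$$
The first term tends to zero. The second is at most $\alpha/(1-1/\Lambda)$, as in (S.9). Let $\Lambda\to\infty$. ∎

### S7. Proof of Theorem 3

The inequality $\sin x\ge2x/\pi$ on $[0,\pi/2]$ shows that $1\le|c_l|\le k$. For even $k$, the ratio $\sin\{(k+1)t\}/\{(k+1)\sin t\}$ is a polynomial of degree $k$ in $\sin t$. It has value one at zero and has roots $1/c_l$. Its square is therefore $Q(\sin t)$. This gives the first of the bounds
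$$Q(x)\le\min\{1,(kx)^{-2}\}\ \ \text{for }|x|\le1,\qquad Q(x)\le(2k|x|)^{2k}\ \ \text{for }|x|>1.\tag{S.11}$$
The second follows from $|c_l|\le k$.

Let $m=\lfloor nk^{-5/4}\rfloor$. With probability tending to one, all $26k$ reserved blocks are regular and $|S|\ge s_n$. Condition on such a design and on $S$.

Since $a\le1/2$, we have $m^a\tau\ge k^{1/4}/2$ for large $n$. As $\|w_j\|\le1/\tau$, inequality (S.2) gives $\kappa\le Kk^{-1/4}\le1$. Using $\log s_n\ge ck^3$, we obtain
$$\zeta\le K(4k)^{2k+1}s_n^{-1/(2k)}\to0.\tag{S.12}$$

Let $y\ge1$. By Markov's inequality, a coordinate of a block least squares error exceeds $y\tau/(2\sqrt q)$ in absolute value with probability at most $Kk^{-1/4}/y$. The median can do so only if at least $12k$ of the $24k$ independent blocks do. Hence
$$\mathbb P(\|\check\gamma_j-\gamma_j\|>y\tau/2)\le q\,(Kk^{-1/4}/y)^{12k}.\tag{S.13}$$

Fix $j\in\mathscr H_1\cap S$, and put $x_j=w_j^{\rm T}\gamma_j$ and $y=\|\gamma_j\|/\tau$. Then $|x_j|\le y$. If $|x_j|>1$, then $y>1$ and $\|\check\gamma_j\|<\|\gamma_j\|/2$, so $\|\check\gamma_j-\gamma_j\|>y\tau/2$. By (S.11) and (S.13), uniformly in $j$,
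$$\mathbb E\{Q(x_j)\mathbb I(|x_j|>1)\}\le q\sup_{y\ge1}\,(2ky)^{2k}(Kk^{-1/4}/y)^{12k}\le q(K/k)^k\to0.$$

By (S.13) with $y=1$, we have $\|\check\gamma_j-\gamma_j\|\le\tau/2$ with probability tending to one. On this event, the assumption $\|\gamma_j\|\ge cn^{-a}$ gives
$$k|x_j|\ge\frac{k\,|u_j^{\rm T}\gamma_j|}{2\tau+2\|\gamma_j\|}\ge c\,k^{1/8}\,\frac{|u_j^{\rm T}\gamma_j|}{\|\gamma_j\|}.$$
The last ratio has a fixed law with no atom at zero. Thus $k|x_j|\to\infty$ in probability, uniformly in $j$. By (S.11), $\mathbb E\{Q(x_j)\mathbb I(|x_j|\le1)\}\to0$ uniformly as well.

Each null response contributes exactly one to $|S|\bar Q$. Consequently,
$$\mathbb E|\bar Q-{\rm FDP}(S)|=\frac1{|S|}\sum_{j\in S\cap\mathscr H_1}\mathbb E\,Q(x_j)\to0.$$
Finally, (S.5) and (S.12) give $\bar W-\bar Q\to0$ in probability. Therefore $U-{\rm FDP}(S)\to0$ in probability, and the last assertion follows from (2.6). ∎
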